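# When Can Sample Sizes Alone Decide among PU, NU, and PN Learning? A Converse to Kolmogorov's Distribution-Free Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning from *positive and unlabeled* (PU), *negative and unlabeled* (NU), and *positive and negative* (PN) data is commonly compared by tests that read only the class-prior and the sample sizes. These tests come from upper bounds. We ask for which classes of classifiers any such test remains correct when the bounds are replaced by exact quantiles of the uniform deviations. Given infinite U data, a correct test between PU and NU exists if and only if the class consists of the classifiers with at most $k$ sign changes along one hidden real-valued score. Between PU and PN, no nontrivial class has one. The first result rests on a classification of the distribution-free Kolmogorov–Smirnov statistics over countable VC classes in any dimension.

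## 1. Introduction

Niu et al. (2016) compared PU, NU and PN learning through estimation error bounds, each of which is twice a uniform deviation bound. For abundant U data, they recommend PU over NU exactly when $n_+/n_->\pi^2/(1-\pi)^2$. This test is *blind*: it ignores the class-conditional densities. The densities drop out because their assumption (11) gives the function class the same complexity under every density. Later comparisons use upper bounds and variances (Sakai et al., 2017), and the known lower bounds of Mansouri & Ben-David (2025) are worst-case. Neither tells us when the densities can really be ignored.

This question leads to a classical one. The uniform deviation of an empirical measure has the same law under every density for half-lines (Kolmogorov, 1933), for arcs (Kuiper, 1960), and for partitions of the line with a bounded number of cuts (e.g., Komaba et al., 2024). It does not for quadrants (Simpson, 1951), and multivariate remedies let the sets depend on the distribution (Rosenblatt, 1952; Polonik, 1999). Birnbaum & Rubin (1954) characterized strongly distribution-free statistics on the line, where an order is given in advance. We know of no earlier classification of the classes of sets with Kolmogorov's property. One might expect multivariate examples, since related counts of labelings are configuration-free for halfspaces, circles and conics (Cover, 1965; Leroux & Rademacher, 2022).

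We prove the following for countable classes of finite VC dimension:

- The uniform deviation is distribution-free only for the one-dimensional examples above, composed with a measurable score. Exactly these classes admit a correct blind test between PU and NU (Theorem 1).
- No nontrivial class admits a correct blind test between PN and either of the other two (Theorem 2).

Three tools are borrowed: mutually indiscernible sequences (see Simon, 2015), a change of measure at the maximizer in the style of Siegmund & Yakir (2000), and the law of the Brownian range (Feller, 1951). The new step is to recover an order from the two tails of the deviation.

Sections 2 and 3 set up the problem, and Section 4 states the results. Section 5 gives the intermediate statements, which Section 6 proves.

## 2. Problem Settings

Let $X\in\mathbb R^d$ and $Y=\pm1$, with known class-prior $\pi\in(0,1)$ and class-conditional Lebesgue densities $p_+,p_-$. We observe independent samples of sizes $n_+,n_-$ from $p_+,p_-$. U data are infinite, so the law of $X$ is known. The loss is the zero-one loss, which equals the scaled ramp loss on $\pm1$-valued functions.

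Throughout, $\mathcal G$ is a countable class of measurable functions $g:\mathbb R^d\to\{\pm1\}$ with finite VC dimension, and $A_g=\{g=+1\}$. Adding negations and constants changes none of the deviations below, so we assume that $\mathcal G$ contains them.

The *trace* on $(x_1,\dots,x_N)$ is the set $\{(g(x_1),\dots,g(x_N)):g\in\mathcal G\}$. A trace is *essential* if it occurs on a set of tuples of positive measure. Almost every tuple has an essential trace, and restrictions of essential traces are essential.

## 3. Exact Deviations of the Risk Estimators

### 3.1. PN, PU and NU learning

Let $\widehat R_\pm(g)$ be the error rates on the two labeled samples. The unbiased estimators of the risk $R(g)$ are

$$
\begin{aligned}
\widehat R_{\rm pn}&=\pi\widehat R_++(1-\pi)\widehat R_-,\\
\widehat R_{\rm pu}&=2\pi\widehat R_++\Pr(g(X)=+1)-\pi,\\
\widehat R_{\rm nu}&=2(1-\pi)\widehat R_-+\Pr(g(X)=-1)-(1-\pi).
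\end{aligned}
$$

For a density $q$ with law $Q$ and empirical measure $Q_n$, put

$$\Delta_n(q)=\sup_g|Q_n(A_g)-Q(A_g)|.$$

Then

$$\sup_g|\widehat R_{\rm pu}-R|=2\pi\Delta_{n_+}(p_+),\qquad \sup_g|\widehat R_{\rm nu}-R|=2(1-\pi)\Delta_{n_-}(p_-).\tag{1}$$

### 3.2. Blind tests

The *exact bound* of an estimator is the least $\varepsilon$ with $\Pr(\sup_g|\widehat R-R|>\varepsilon)\le\delta$. A *blind test* chooses one of two estimators as an arbitrary function of $(\mathcal G,\pi,n_+,n_-,\delta)$. It is *correct* if, for all these parameters and all $p_+,p_-$, the exact bound of the chosen estimator is at most that of the other.

### 3.3. On the function class

Call $\mathcal G$ *$k$-ordered* if there is a measurable $\phi:\mathbb R^d\to\mathbb R$ with null level sets and the following property. For every $N$ and almost every $N$-tuple, the trace consists exactly of the sign vectors having at most $k$ sign changes once the points are sorted by $\phi$.

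An example is given by the signs of rational polynomials of degree at most $k$ in a fixed score $\phi(x)$. Let $D_{n,k}$ denote the uniform deviation of $n$ uniform points on $[0,1]$ over all classifiers with at most $k$ sign changes.

## 4. Main Results

**Theorem 1** (Main result 1). *The following are equivalent.*

*(a) There is a correct blind test between PU and NU.*

*(b) For infinitely many $n$, the law of $\Delta_n(q)$ does not depend on the density $q$.*

*(c) $\mathcal G$ is $k$-ordered for some $k\ge0$.*

*In this case, $\Delta_n(q)$ has the law of $D_{n,k}$ for all $n$ and $q$.*

**Theorem 2** (Main result 2). *If some $g\in\mathcal G$ is not almost everywhere constant, there is no correct blind test between PU and PN, or between NU and PN.*

Thus the distribution-free statistics form a single sequence: $k=1$ is Kolmogorov's, $k=2$ is Kuiper's, and so on. No smoothness or geometry is assumed of $\mathcal G$.

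For $k\ge1$, $\sqrt nD_{n,k}$ converges in law to a positive variable with support $[0,\infty)$, so its quantiles converge. By (1), the boundary of the correct test tends to $n_+/n_-=\pi^2/(1-\pi)^2$. The test of Niu et al. is therefore asymptotically the right one for every nontrivial class that has a correct blind test at all.

Linear classifiers in dimension $d\ge2$ have none. Shattering would force $k=d$, so that only the alternating patterns could be missing on $d+2$ points. However, a point inside a simplex cannot be separated from its vertices.

Some separability assumption is needed. The uncountable class of sets with at most $b$ points has $\Delta_n=\min(b,n)/n$ under every density.

## 5. Technical Details: Recovering an Order from Two Tails

### 5.1. Limit models

A trace on an array with $s$ rows of $m$ points is *homogeneous* if its restriction to a subarray, read from left to right in each row, depends only on how many points are kept in each row. A *model* is a sequence $(\mathcal L_m)_{m\ge1}$ of essential homogeneous traces on $s\times m$ arrays, each restricting to the previous one.

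We realize a model on a disjoint union $\Omega$ of $s$ open intervals, called *segments*. Its class $\mathcal C$ consists of all $A\subseteq\Omega$ whose signs ($+$ on $A$) on any $m$ points per segment belong to $\mathcal L_m$, for every $m$. Deleting or splitting segments yields another model. The class $\mathcal C$ is invariant under complementation and under increasing homeomorphisms of each segment.

Sets in $\mathcal C$ have boundedly many sign changes. Indeed, an alternating row of length $2v$ contains every word of length $v$ as a subsequence, so homogeneity would shatter $v$ points. Hence each $A\in\mathcal C$ differs in boundedly many points from a relatively closed union of nondegenerate intervals $A_{w,c}$. Here $c$ lists its *cuts*, the boundary points inside the segments. Its *type* $w=(w_i)$ lists the alternating word of signs on each segment.

Let $W$ be the finite set of types, and $W_a$ those with $a$ cuts in total. Homogeneity gives $A_{w,c}\in\mathcal C$ for every $w\in W$ and every placement of its cuts. It also shows that $W$ is closed under shrinking intervals to nothing. Let $b_w$ be the maximum of $|A\setminus A_{w,c}|$ over $A\in\mathcal C$ of type $w$.

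When the segments have lengths $t_i$ summing to one, $\Delta_n$ denotes the deviation over $\mathcal C$ under Lebesgue measure $Q$.

**Lemma 3.** *(i) For every essential trace $T$ on $s$ points, there is a model with $s$ segments and $W_0=T$.*

*(ii) Let $P,P'$ be mixtures of the uniform laws on the segments of a model. Fix $n,n'$, and take independent samples. There is a sequence of pairs of densities on $\mathbb R^d$ along which, for all real $a,a'$, the corresponding statistic for $\mathcal G$ converges in law to*

$$\sup_{A\in\mathcal C}|a(P_n-P)(A)+a'(P'_{n'}-P')(A)|.$$

Under condition (b), therefore, $\Delta_n$ has one law for all models and all lengths, for infinitely many $n$.

### 5.2. The upper tail

If $w$ has at least one cut, let $f_w$ be the density of the image of Lebesgue measure $dc$ under $c\mapsto Q(A_{w,c})$. As a slice volume of a polytope, it is piecewise polynomial, with breakpoints among the subset sums of the $t_i$. For $\theta>0$, let

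$$\Lambda(p)=\ln(1+(e^\theta-1)p)-\theta p,\qquad p_\theta=\frac1\theta-\frac1{e^\theta-1}.$$

The point $p_\theta$ maximizes $\Lambda$, and decreases from $1/2$ to $0$ as $\theta$ grows.

**Lemma 4.** *Let $k$ be the largest number of cuts in a model. If $k\ge1$ and $p_\theta$ is not a subset sum of the lengths, then*

$$\mathbb Ee^{\theta n\Delta_n}=\Big(K\sum_{w\in W_k}e^{\theta b_w}f_w(p_\theta)+o(1)\Big)n^{k-1/2}e^{n\Lambda(p_\theta)},$$

*where $K>0$ depends only on $k$ and $\theta$. If $k=0$, the left side is $O(e^{n\Lambda(p_\theta)})$.*

A *concatenation* is the set of types obtained by laying the segments end to end, in some order and with some orientations, and allowing at most $k$ sign changes. Changes at junctions count toward this total.

For an alternating word $u$ on a segment of length $t$, put $F_u(t)=\int e^{-x\ell_+-y\ell_-}dc$, where $\ell_\pm$ is the length carrying the sign $\pm$. In particular, $F_+=e^{-xt}$ and $F_-=e^{-yt}$.

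**Corollary 5.** *Under (b), all models have the same $k$. If $k\ge1$, then for all positive lengths and all $x,y$, the sum*

$$\sum_{w\in W_k}\prod_iF_{w_i}(t_i)\tag{2}$$

*has the same value as it has for any concatenation.*

### 5.3. The lower tail

The *end vector* of a type lists its signs at the $2s$ ends of the segments. Let $\mathbf 1$ be the all-plus vector, and let $\chi=1$ for odd $k$ and $\chi=0$ for even $k$.

**Lemma 6.** *Under (b), if $k\ge1$, the end vectors of $W_k$ together with $\mathbf 1$ span a space of dimension at most $s+\chi$.*

### 5.4. Gluing the segments

Corollary 5 forces certain types to exist, and Lemma 6 forces them to fit together.

**Theorem 7.** *Under (b), the set of types of every model is a concatenation.*

## 6. Proofs

**Proof of Lemma 3.** (i) By countability, there is a set $E$ of $s$-tuples of positive measure on which the trace is $T$ and each pattern of $T$ is realized by one fixed member of $\mathcal G$. By Lebesgue's density theorem, $E$ fills a fraction at least $1-\epsilon$ of some product of cubes $B_1\times\dots\times B_s$.

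Draw $M$ independent uniform points from each $B_i$. If $\epsilon M^s<1$, then with positive probability every transversal of this array lies in $E$. Every subarray with nonempty rows then has exactly $T$ as its set of row-constant patterns.

For $M$ large in terms of $m$, the product Ramsey theorem gives an $s\times m$ subarray with homogeneous trace. There are finitely many subarrays and traces, so one such trace is essential. These properties pass to smaller $m$, and König's lemma gives the model.

(ii) Choose $sm$ cubes such that independent uniform points $Y_{il}$ in them have trace $\mathcal L_m$ with probability at least $1-1/m$. Divide each segment into $m$ equal cells. Mix the uniform densities on the cubes, using as weights the $P$-masses of the corresponding cells. Do the same for $P'$.

By symmetrization and Sauer's lemma, the two weighted empirical measures of the $Y_{il}$ approximate these mixtures uniformly over $\mathcal G$, with expected error tending to zero.

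Now draw the two samples in $\Omega$, and replace a point in cell $(i,l)$ by $Y_{il}$. If the cell was already used, take a fresh point of its cube. This produces independent i.i.d. samples from the two densities, and repetitions have probability tending to zero. Up to $o_p(1)$, the statistic for $\mathcal G$ is thus the model statistic computed over unions of cells with pattern in $\mathcal L_m$.

The latter converges almost surely to the supremum over $\mathcal C$. For the lower limit, read any $A\in\mathcal C$ at one point per cell, choosing the sample point if there is one. This changes its masses by $O(1/m)$. For the upper limit, Helly's theorem gives a pointwise convergent subsequence of maximizers. Its limit lies in $\mathcal C$, and the masses converge by dominated convergence. □

**Proof of Lemma 4.** Put $Z(A)=n(Q_n-Q)(A)$, so that $n\Delta_n=\sup_{\mathcal C}Z$. Call $A_{w,c}$ *tight* if all its cuts are sample points. Summing over the choices of these points, the expected sum of $e^{\theta Z}$ over tight sets with $a$ cuts is $O(n^ae^{n\Lambda(p_\theta)})$. This settles $k=0$.

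For $k\ge1$, let $H$ be the maximum of $Z(A_{w,c})+b_w$ over tight sets with $k$ cuts. A set $A\in\mathcal C$ satisfies $Z(A)\le Z(A_{w,c})+b_w$. Delete every positive interval of $A_{w,c}$ that has fewer sample points than cuts, losing at most one from $Z$ each time. Shrink the remaining intervals until the set is tight, which does not decrease $Z$. It follows that

$$\mathbb Ee^{\theta n\Delta_n}\le\mathbb Ee^{\theta H}+O(n^{k-1}e^{n\Lambda(p_\theta)}).$$

Conversely, $n\Delta_n\ge Z(A_{w,c})+b_w$ whenever each negative interval contains at least $b_w$ sample points. To see this, take a set attaining $b_w$. A homeomorphism moves its extra points onto sample points, its missing points off the sample, and its cuts just outside $A_{w,c}$.

Sum over the possible maximizers of $H$, and condition on the $k$ sample points at the cuts. Tilt the other $n-k$ points to the density proportional to $\exp(\theta1_{A_{w,c}})$. Apart from the error term above, both bounds take the form

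$$\frac{n!}{(n-k)!}\sum_{w\in W_k}e^{\theta(k+b_w)}\int\frac{e^{n\Lambda(p)}}{(1+(e^\theta-1)p)^k}\,I_n(w,c)\,dc,\tag{3}$$

where $p=Q(A_{w,c})$. In the upper bound, $I_n$ is the tilted probability that $A_{w,c}$ attains $H$. In the lower bound, it must do so uniquely and also meet the condition on negative intervals.

Let $c_n\to c$, where $c$ is interior to the polytope of cut positions and $A=A_{w,c}$ has mass $p_\theta$. We claim that both versions of $I_n(w,c_n)$ tend to $\gamma^k$, with $\gamma>0$ depending only on $\theta$. The tilted density tends to $\lambda_-=\theta/(e^\theta-1)<1$ outside $A$ and to $\lambda_+=e^\theta\lambda_->1$ inside. Uniformly in $A'\in\mathcal C$, in probability,

$$\frac{Z(A')-Z(A_{w,c_n})}n\to-(\lambda_+-1)Q(A\setminus A')-(1-\lambda_-)Q(A'\setminus A).$$

So only sets close to $A$ in measure compete. Having at most $k$ cuts, they have type $w$ and cuts close to $c$.

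The gains from moving different cuts add. Moving a cut outward to the $j$th sample point, at distance $r_j$, gains $j-nr_j$. Moving it inward gains $nr_j-j$. By Poisson approximation, these $2k$ sequences converge jointly to independent random walks. Their steps are $1-E/\lambda_-$ and $E/\lambda_+-1$ respectively, with $E$ standard exponential.

Both drifts are negative. Binomial Chernoff bounds show that a nonnegative local gain at some $j\ge J$ has probability exponentially small in $J$, uniformly for large $n$. The claim follows, with $\gamma$ the probability that one walk of each kind stays negative forever.

Since $p_\theta$ is not a subset sum, almost every point of the slice $p=p_\theta$ is interior. As $0\le I_n\le1$, Laplace's method and dominated convergence apply to (3) and give the lemma. □

**Proof of Corollary 5.** If $k\ge1$, we can make $f_w(p_\theta)>0$ for a given $w\in W_k$ by giving almost all the length to a segment in which $w$ has a cut. Lemma 4 then shows that the common laws determine $k$.

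Compare two models on an interval of $\theta$ whose image avoids all breakpoints. Lemma 4 gives $\sum_be^{b\theta}P_b(p_\theta)=0$, where the polynomial $P_b$ is the difference between their sums of $f_w$ over $w\in W_k$ with $b_w=b$. This identity extends analytically to all $\theta>0$. Since $p_\theta\sim1/\theta$ as $\theta\to\infty$, every $P_b$ vanishes.

Hence $\sum_{W_k}f_w$ is the same for all models almost everywhere on $(0,1/2)$, and by complementation on $(0,1)$. A one-segment model has all types with at most $k$ cuts, so splitting it gives a concatenation. Integrating against $e^{-xp-y(1-p)}$ and rescaling proves the assertion about (2). □

**Proof of Lemma 6.** In this proof only, $\pi$ is the circle constant. Give each segment length $k+1$ and divide it into unit *blocks*, so that there are $M=s(k+1)$ blocks. Let $B$ be Brownian motion along the segments, with total increment $V$.

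Let $S=\sup\int g\,dB$ over the $\pm1$ indicators $g$ of the sets $A_{w,c}$. Define $S^\circ$ likewise for the associated Brownian bridge. By Donsker's theorem and (b), $S^\circ$ has the same law as for one segment of length $M$. Moreover, $S^\circ$ is independent of $V$, and $|S-S^\circ|\le|V|$. Therefore

$$\Pr\nolimits_{\text{one segment}}(S\le\eta-\eta^3,\ |V|\le\eta^3)\le\Pr\nolimits_{\text{model}}(S\le\eta+\eta^3,\ |V|\le\eta^3).\tag{4}$$

We estimate both sides as $\eta\to0$.

For a path on a unit block, let $R$ be its range. Let $\alpha,\beta$ be its initial and final values, measured from the midpoint of the range. The density at $z$ of Brownian motion started at $0$ and killed outside $(a,b)$ is

$$\frac2{b-a}\sum_{j\ge1}\sin\frac{-j\pi a}{b-a}\,\sin\frac{j\pi(z-a)}{b-a}\,e^{-j^2\pi^2/(2(b-a)^2)}.$$

Applying $-\partial_a\partial_b$ shows that, for $R\le1$ and $|\alpha|,|\beta|<R/2$, the triple $(R,\alpha,\beta)$ has density

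$$2\pi^4R^{-7}e^{-\pi^2/(2R^2)}\Big(\cos\frac{\pi\alpha}R\cos\frac{\pi\beta}R+O(R^2)\Big).\tag{5}$$

If $g$ has $a$ cuts on an interval, with end signs $e,e'$, its integral there is at most $aR+e'\beta-e\alpha$. For $a\le1$, this is the exact supremum over the cut position.

*Left side of (4).* Use $(R,\alpha,\beta)$ for the whole segment. Require $R\in[\eta/k-3\eta^3,\eta/k-2\eta^3]$. For even $k$, also require $|\alpha|,|\beta|\le R/4$ and $|\alpha-\beta|\le\eta^3$. For odd $k$, require $|\alpha|,|\beta|\le\eta^3/2$. These conditions imply the event. By (5) and scaling, its probability is at least

$$c\,\eta^{2\chi}e^{-\pi^2Mk^2/(2\eta^2)}.\tag{6}$$

*Right side of (4).* Put $h=(\eta+\eta^3)/k$, $\rho_j=R_j-h$ and $\xi=(-\alpha_j,\beta_j)_{j\le M}$. Call $g$ *simple* if it has $k$ cuts, lying in a set $J$ of $k$ distinct blocks. Let $e(g)\in\{\pm1\}^{2M}$ list its signs at the ends of the blocks. Optimizing the cuts of $g$ and of $-g$ shows that, on the event,

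$$\sum_{j\in J}\rho_j+|\langle e(g),\xi\rangle|\le0.\tag{7}$$

By Corollary 5, each segment alone admits $k$ cuts, so any $k$ of its $k+1$ blocks can serve as $J$. In particular all $R_j\le\eta+\eta^3$. If $\sigma$ is the sum of the $\rho_j$ in that segment, then each of them is at least $\sigma$. This gives $\sigma\le0$ and $|\rho_j|\le k|\sigma|$.

Put $D=-\sum_{j\le M}\rho_j\ge0$. We obtain

$$|\rho_j|\le kD,\qquad|\langle e(g),\xi\rangle|\le k^2D,\qquad|\langle\mathbf 1,\xi\rangle|=|V|\le\eta^3.$$

Let $r$ be the dimension of the span of $\mathbf 1$ and the vectors $e(g)$ for simple $g$. Given $\rho$, the admissible $\xi$ have volume at most $C\eta^{2M-r}(D+\eta^3)^r$.

The function $\pi^2/(2R^2)+7\ln R$ is convex on $(0,1]$, with derivative at most $-2/R^3$. So the product of the block densities is at most $Ch^{-7M}e^{-\pi^2M/(2h^2)}e^{-2D/h^3}$. The integral of $(D+\eta^3)^re^{-2D/h^3}$ over the cone $\max_j|\rho_j|\le kD$ is $O(\eta^{3M+3r})$. The right side of (4) is thus at most

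$$C\eta^{2(r-M)}e^{-\pi^2Mk^2/(2\eta^2)}.$$

Comparison with (6) gives $r\le M+\chi$.

Finally, restrict this span to the ends of the original segments. The image is the span in the lemma, because every type in $W_k$ has a simple representative. For adjacent blocks $j,j+1$ of a segment, take a type with all $k$ cuts in that segment. Place the cuts first in all its blocks except $j$, and then in all except $j+1$. The two vectors differ exactly at the junction of these blocks. The kernel therefore has dimension at least $sk=M-s$, and the image has dimension at most $s+\chi$. □

**Proof of Theorem 7.** Suppose first that $k\ge1$, and number the segments $0,\dots,s-1$. For $x,y>0$, integrate (2) over $t_0\in(0,\infty)$. Writing $|u|_\pm$ for the numbers of letters of each sign, we find that

$$\sum_{w\in W_k}x^{-|w_0|_+}y^{-|w_0|_-}\prod_{i\ge1}F_{w_i}(t_i)\tag{8}$$

has the same value as for a concatenation.

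The *level* of $w\in W_k$ is its number of cuts outside segment $0$. Let $N(w)$ be the set of $i\ge1$ on which $w$ is constantly positive. Put $z_i=e^{-xt_i}$ and $z^N=\prod_{i\in N}z_i$. At $y=0$, a word with one cut has $F(t_i)=(1-z_i)/x$.

*Odd $k=2j-1$.* Multiply (8) by $(xy)^j$ and let $y\to0$. The surviving types are those of level 0, and those of level 1 that are negative at both ends of segment $0$. Let $i(w)$ be the segment containing the outside cut of such a type. Then

$$\sum_{\text{level }0}z^{N(w)}+\sum_{\text{surviving level }1}(1-z_{i(w)})z^{N(w)}=2,$$

since the sum telescopes to $2$ for a concatenation.

Setting all $z_i=1$ shows that level 0 is one complementary pair $\pm v_0$. Put $L=N(v_0)$ and $L'=N(-v_0)$, which partition $\{1,\dots,s-1\}$. View each surviving level-1 type as an edge from $N(w)$ to $N(w)\cup\{i(w)\}$. Comparing monomials shows that these edges form an acyclic flow carrying one unit from $\emptyset$ to each of $L$ and $L'$. They therefore form two paths.

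Lay out the segments of $L$ in path order, then segment $0$, then the segments of $L'$ in reverse path order. With suitable orientations, the end vectors of $v_0$ and of the edge types are step functions along this line, with one step located in each segment. Together with $\mathbf 1$, they are $s+1$ independent vectors that agree across every junction. By Lemma 6, every end vector of $W_k$ agrees across every junction.

*Even $k=2j$.* Multiply (8) by $x^jy^{j+1}$ and let $y\to0$. Then $\sum z^{N(w)}=1$, where the sum is over the level-0 types that are negative at the ends of segment $0$. So level 0 is a single pair with end vectors $\pm\mathbf 1$, as in a concatenation. Cancel it from both sides, divide by $y$, and let $y\to0$. The expression

$$\sum_{\text{level }1}\frac{1-z_{i(w)}}x\,z^{N(w)}+x\sum_{\substack{\text{level }2\\ w_0\text{ starts with }-}}\ \prod_{i\ge1}F_{w_i}(t_i)\Big|_{y=0}$$

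is then the same as for a concatenation.

The coefficient of $t_i$ shows that exactly one pair $\pm v_i$ of level-1 types has its outside cut in segment $i$. For $i\ne m$, the first sum consequently contributes $-2x$ to the coefficient of $t_it_m$, as it does for a concatenation. Hence there is a level-2 type with a cut in each of $i$ and $m$.

Choose $v_i$ negative at the first end of segment $0$, and let $U_i$ be its set of positive ends. This set contains the last end of segment $0$, one end of segment $i$, and both or neither end of every other segment. The $s$ vectors $\mathbf 1,1_{U_1},\dots,1_{U_{s-1}}$ are independent. By Lemma 6, they span all end vectors of $W_k$.

Expand the indicator of the positive ends of the level-2 type above in this basis. It vanishes at both ends of segment $0$, and it distinguishes the two ends only of segments $i$ and $m$. It must therefore equal $\pm(1_{U_i}-1_{U_m})$. Since it is nonnegative, $U_i$ and $U_m$ are nested.

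Renumber so that $U_1\subset\dots\subset U_{s-1}$, and orient each segment $i\ge1$ to start in $U_i$. Then $U_i$ contains both ends of segments $1,\dots,i-1$ and no end of a later segment. Again the basis, and hence every end vector of $W_k$, agrees across every junction.

*Conclusion.* In both cases, $W_k$ is contained in a concatenation $W^*$. Taking $x=y=0$ in (2) gives $W_k=W_k^*$, since every type has positive volume. Shrinking intervals gives $W\supseteq W^*$. This inclusion also holds for $k=0$.

Suppose that $A=A_{w,c}$ has $w\in W\setminus W^*$, and take the total length to be one. Let $\psi$ be the path starting at zero with derivative $1_A-Q(A)$. Up to null sets, $A$ is the unique maximizer of $A'\mapsto\int_{A'}d\psi$. The sets with types in $W^*$ form a compact family in $L^1$, so the supremum over $W$ strictly exceeds that over $W^*$.

Both suprema are continuous in the path under the uniform norm, and $\psi$ lies in the support of the Brownian bridge. The bridge supremum over $W$ thus dominates that over $W^*$, strictly with positive probability. But Donsker's theorem and (b) give them the same law. Hence $W=W^*$. □

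**Proof of Theorem 1.** *(a) implies (b).* Take $\pi=1/2$ and $n_+=n_-=n$. The test makes the same choice when $p_+$ and $p_-$ are swapped. By (1), $\Delta_n(p_+)$ and $\Delta_n(p_-)$ have equal quantiles for every $\delta$.

*(b) implies (c).* By Lemma 3(i) and Theorem 7, every essential trace consists of the patterns with at most $k$ sign changes in some ordering of its points. This finishes the case $k=0$. For $k\ge1$, we must choose the orderings consistently.

On at least $2k+3$ points, a pattern of the trace has a run of length at least three. So it has at most $k-2$ changes exactly when all its single-point flips stay in the trace. Iterating, the trace determines the patterns with at most one change if $k$ is odd, and at most two if $k$ is even. It thus determines the ordering exactly up to reversal for odd $k$, and up to reversal and rotation for even $k$.

By Fubini's theorem, fix anchors $a_1,\dots,a_{2k+3}$ such that almost every finite extension of them has an essential trace. For odd $k$, require that $a_1$ precede $a_2$. For even $k$, require that $a_1$ come first and that $a_2$ precede $a_3$. Almost every extension now has a unique ordering, and uniqueness makes these orderings consistent under restriction. The ordering of $(a_1,\dots,a_{2k+3},x,x')$ therefore defines a measurable relation $x\prec x'$ that correctly orders almost every tuple.

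Let $\mu$ be the standard Gaussian law, and put $\phi(x)=\mu\{x':x'\prec x\}$. For an i.i.d. sequence from $\mu$, the value $\phi(X_i)$ is almost surely the limit of the normalized rank of $X_i$. It is uniform on $[0,1]$ by exchangeability. Hence $\phi$ has null level sets and sorts almost every tuple as $\prec$ does.

*(c) implies the last assertion and (a).* By the uniform law of large numbers, $\Delta_n(q)$ is the almost sure limit, as $m\to\infty$, of $\sup_g|Q_n(A_g)-Q'_m(A_g)|$ for an independent sample of size $m$. Under (c), this is a fixed function of the ranks of the $n+m$ values of $\phi$. Those ranks form a uniform permutation under every density. So $\Delta_n(q)$ has the law of $D_{n,k}$, and comparing the quantiles in (1) is a correct blind test. □

**Proof of Theorem 2.** By symmetry, it suffices to treat PU. Say that $U$ *beats* $U'$ if

$$\Pr(U<u)>1-\delta>\Pr(U'\le u)$$

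for some $u$. This makes the exact bound of $U$ strictly smaller, and it persists under small perturbations of both laws in the weak topology. If $S>0$, then for all but countably many $\delta$, $aS$ beats $a'S$ whenever $0\le a<a'$.

Take $\pi=1/2$, and multiply all deviations by $2\sqrt{n_+}$. Fix a one-segment model, and let $k$ be its largest number of cuts.

Suppose that $k\ge1$, and let the sample sizes grow with $n_+/n_-\to\rho$. Let $S$ be the limit in law of $\sqrt nD_{n,k}$. Consider two configurations.

- If both classes are uniform on the segment, the PU and PN deviations tend to $2S$ and $\sqrt{1+\rho}\,S$.
- If they are uniform on its two halves, the limits are $2S$ and $S_\rho$. Here $S_\rho$ is the supremum over $k$-cut sets for two independent bridges of durations $1$ and $\rho$, laid end to end.

A bridge of duration $4$ is such a pair of bridges, with $\rho=3$, plus an independent centered Gaussian multiple of a tent function. The supremum is convex in that multiple and tends to infinity in both directions. Strict Jensen's inequality gives $\mathbb ES_3<2\,\mathbb ES$. So $S_3$ beats $2S$ for an open interval of $\delta$.

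Fix a non-exceptional $\delta$ in that interval, and take $\rho$ slightly larger than $3$. Then PU beats PN in the first configuration, and PN beats PU in the second. Both statements hold for a common large pair $(n_+,n_-)$. By Lemma 3(ii), both then hold for suitable densities on $\mathbb R^d$, which excludes a correct blind test.

Suppose that $k=0$. Lemma 3(ii) gives densities $q_n$ with $\sqrt n\Delta_n(q_n)\to0$ in probability. Choose a density $q$ with $0<Q(A_g)<1$ for some $g$. Then $\sqrt n\Delta_n(q)$ converges in law to some $S>0$. With $n_+=n_-=n$, the PU and PN limits are $0$ and $S$ for $(p_+,p_-)=(q_n,q)$. They are $2S$ and $S$ for $(q,q_n)$. Again the winner depends on the densities. □

## 7. Conclusions

The class-prior and sample sizes determine the better of the exact PU and NU bounds precisely when the classifiers are one-dimensional, with at most $k$ sign changes along a fixed score. For no nontrivial class do they always determine how PN compares. The same argument identifies every distribution-free Kolmogorov–Smirnov statistic over a countable VC class.

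Like the comparisons that prompted them, these results concern uniform deviations and not the realized errors of particular minimizers. We have not classified real-valued classes, or classes for which only the mean deviation is distribution-free.
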